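# Unknown Trembles Limit How Fast an Auditor Can Learn an Adversary's Benefit

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Christin, Datta and Sinha showed that an auditor can learn an employee's private benefit from violations, to a $1/n$ fraction of its prior range, in $O(\log n\cdot\log_{1/\delta}n)$ rounds. The employee has discount factor $\delta$ and errs with probability $\epsilon$. We study how far this bound can be improved when her workload is fixed and only she knows her law of mistakes, which may depend on the round and on her intended action.

For every fixed $\delta\in(0,1)$ and $\epsilon>0$, we prove that any committed, randomized auditor needs $\log_{1/\delta}n-O(\sqrt{\log n})$ rounds. Without mistakes, $\lceil\log_2n\rceil$ rounds suffice for rational $\delta$, given full inspection and a wide enough range of fines. Under those two conditions, with known $\delta\ge1/2$ and $0<\epsilon\le1/16$, we match the leading term of the lower bound up to a factor that tends to $1$ as $\delta\to1$ or $\epsilon\to0$. If the estimate must stay accurate however it is later used, the leading term doubles, and this is tight in the same sense.

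## 1 Introduction

An organization that wants to deter misuse of personal records must know what an employee gains from a violation. It can experiment with inspection rates and fines, but an employee who understands the experiment may manipulate it. Blocki, Christin, Datta and Sinha [3] gave a learning algorithm that withstands both manipulation and occasional arbitrary mistakes, or *trembles*. It runs binary search and postpones the effect of each answer by about $\log_{1/\delta}n$ rounds. Thus it pays one long delay for every bit it learns.

We ask how much of this time is necessary. Impatience alone does not explain it. An adversary who never errs can be made to reveal a bit in every round, however close her rational discount factor is to $1$. This is essentially an observation of Vanunts and Drutsa [14]. We show that a patient adversary with small uniform trembles of a *known* rate also reveals a constant number of bits per round (Section 6).

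Our main result is that *unknown* trembles change the answer. For every $\epsilon>0$, no defender can asymptotically learn more than $\log_2(1/\delta)$ bits per round (Section 4). The bound does not depend on $\epsilon$, so the optimal rate is discontinuous at $\epsilon=0$ for rational $\delta>1/2$. It covers randomized defenders who see every violation, know $\delta$, and commit to their behavior for all time.

We then give an algorithm whose whole search takes about as long as one delay of [3] (Section 5). It needs full inspection, a range of fines four times as wide as the prior, known $\delta\ge1/2$, and $0<\epsilon\le1/16$. Its leading term exceeds the lower bound by a factor
$$1+O\!\left(\frac{\ln\lambda}{\lambda}\right),\qquad \lambda=\frac{\ln(1/\epsilon)}{1-\delta}.$$
A second delay is necessary and sufficient if the defender wants to be free to use the estimate in any way. Section 7 discusses related work, and Appendix A contains all proofs.

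## 2 Overview

Suppose a hospital audits a clerk whose discount factor is $0.99$. The clerk cares about her discounted number of violations and her discounted fines. Clerks with larger benefits choose larger discounted totals. These totals are bounded, so among many possible benefits, most neighbors choose almost the same total.

Two such clerks can still behave differently. One may violate on Monday and the other on Tuesday and Wednesday, if the hospital arranges for the totals to nearly cancel. This is how fast learning works.

Trembles enter the totals too. If the hospital does not know how error-prone the clerk will be on each day, it can rarely make them cancel. A disagreement in round $t$ then forces a gap of roughly $\delta^t$ between the totals, leaving room for only about $\delta^{-T}$ distinguishable clerks after $T$ rounds. In the long run, each further bit costs this hospital at least $\ln2/\ln(1/0.99)\approx69$ audit cycles.

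## 3 Model

### 3.1 The Audit Game

**Rounds and utilities:** In each round $t=0,1,\dots$ the adversary performs $U\ge1$ tasks, of which $x_t\in\{0,\dots,U\}$ are violations. The workload $U$ is fixed, as in [3, Section 6]; otherwise it could carry free messages. The announced inspection rate and fine determine an expected fine per violation, which we call the *price* $\pi_t$. An adversary with benefit $I$ maximizes
$$E\sum_t\delta^t(I-\pi_t)x_t .$$
The factor $\delta\in(0,1)$ is known, and we write $\tau=1/(1-\delta)$. We shift and rescale money so that the prior range of $I$ is $[-1/4,1/4]$. Prices are bounded in absolute value by some $\bar\pi$.

**Trembles:** When the adversary intends $a$ violations in round $t$, the actual count is drawn from a law $D^t(\cdot\mid a)$ with $D^t(a\mid a)\ge1-\epsilon$. She knows these laws, sees her actual counts, and plans optimally. The defender knows only $\epsilon$. An *$\epsilon$-adversary* consists of a benefit, a sequence of such laws, and an optimal strategy.

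This is our formalization of the arbitrary mistakes of [3]. Their law of mistakes varies with the round, and the worst case in their Lemma 2 depends on the intended action.

**Full inspection (FI):** Every result except Theorem 1 and its lemmas assumes that the defender can inspect all tasks at any price in $[-1,1]$.

### 3.2 Learning

A *$T$-round learner* commits publicly to a possibly randomized strategy for the infinite game, and computes an estimate $\hat I$ from the first $T$ rounds. For $n\ge2$, it *succeeds* if $|\hat I-I|\le1/(4n)$.

**Definition 1.** *$T_{\rm know}(n)$ is the least $T$ for which some learner succeeds with probability at least $2/3$ against every $\epsilon$-adversary. $T_{\rm use}(n)$ is the least $T$ for which some $T$-round procedure has this guarantee whatever announced strategy follows it. That strategy may depend on the transcript and on $\hat I$.*

The final dummy rounds in the algorithm of [3] serve the second requirement. For either requirement, Theorem 2 of [3] gives a round bound of order $\log n\cdot\log_{1/\delta}n$.

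## 4 Lower Bounds

### 4.1 Knowing the Benefit

**Theorem 1.** *Fix $\delta\in(0,1)$, $\epsilon>0$ and $U$. There is a constant $C$ such that, for all $n\ge2$ and $T\ge1$, every $T$-round learner succeeds against some $\epsilon$-adversary with probability at most*
$$2^{1-\sqrt T}+\frac{e^{C\sqrt T}}{n\,\delta^{T}}.$$
*Hence $T_{\rm know}(n)\ge\log_{1/\delta}n-O(\sqrt{\log n})$.*

The hard adversaries are simple. We may assume $\epsilon\le1/2$. Before play, draw $z_0,z_1,\dots$ independently and uniformly from $[1-\epsilon,1-\epsilon/2]$. In round $t$ the adversary acts as intended with probability $z_t$, and otherwise commits a uniformly random number of violations.

A history $h_t$ records what she has observed before moving in round $t$, including her actual counts and the current price. Let $Q_I(h_t,x)$ be her optimal utility from round $t$ on, discounted to that round, given that its count is $x$. For $I\ne J$ define
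$$\Gamma_{I,J}(h;x,y)=\frac{[Q_I(h,x)-Q_I(h,y)]-[Q_J(h,x)-Q_J(h,y)]}{I-J}.$$
The cancellation of Section 2 corresponds to $\Gamma\approx0$. The first lemma shows that this is unlikely at any given history. Fix an integer $K\ge1$ with $\delta^{K+1}U\tau\le1/2$.

**Lemma 1.** *For fixed $h_t$, $I\ne J$ and $x\ne y$, the quantity $\Gamma=\Gamma_{I,J}(h_t;x,y)$ depends only on $z_{>t}$, and*
$$E\big[\,|\Gamma|^{-1/2}\bigm| z_{>t+K}\big]\le C_1:=2(6/\sqrt\epsilon)^K .$$

Now fix $z$. Type $I$ intends $a_I(h)$, the least maximizer of $Q_I(h,\cdot)$; the choice of tie-breaking rule plays no role. Let $P_I$ be the resulting law of play, and put $q_I=E_I\sum_t\delta^tx_t\in[0,U\tau]$. Let $P^0$ be the law of play when all counts are independent and uniform, and let $f_I(h_t)$ be the density of $P_I$ with respect to $P^0$. The second lemma charges disagreements to the gap between totals.

**Lemma 2.** *For $I>J$,*
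$$q_I-q_J\ge\sum_t\delta^tz_t\,E^0\Big[\min\{f_I(h_t),f_J(h_t)\}\,\big|\Gamma_{I,J}(h_t;a_I(h_t),a_J(h_t))\big|\Big].$$

One difficulty remains. The adversary knows her future error rates, so the defender may extract them and steer play toward the rare histories where cancellation occurs. The proof shows that, with high probability, play meets only $O(\sqrt T)$ such histories. These can carry only $O(\sqrt T)$ bits.

### 4.2 Using the Benefit

**Theorem 2.** *Assume (FI). For all $\delta\in(0,1)$ and $\epsilon\ge0$,*
$$T_{\rm use}(n)\ge\log_{1/\delta}\frac{(n-1)^2}{2}.$$

This bound is much easier and needs no trembles. Some type can imitate a neighbor at cost $O(\tau/n^2)$ per task. Any later reward for doing so must be discounted below that cost.

## 5 Learning the Benefit at Nearly the Optimal Rate

After each round our defender publicly draws one task uniformly at random. She sets $b_t=1$ if it was a violation and $b_t=0$ otherwise. After dividing utilities by $U$, we may take the round's payoff to be $(I-\pi_t)b_t$, since this changes no expectation. In an *idle* round the defender posts price $0$ and ignores the outcome.

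Algorithm 1 walks on a tree of nested intervals. The node $(c,L)$ stands for $[c-L,c+L]$, and $u=(I-c)/L$ is the position of the benefit relative to it.

> **Algorithm 1** Zooming search
>
> **Require:** integers $m,B,S,d$, a factor $\Lambda\ge2$, and a variant (plain or quadratic).
>
> Start at the root $(0,1)$. Run $S$ stages. A stage at node $(c,L)$ has three steps.
>
> 1. **Tests.** For each $g\in\{-1,-0.99,\dots,1\}$, post $c+Lg$ for $m$ rounds. Let $\hat u$ be the largest $g$ that yields more than $m/2$ ones, or $-1$ if there is none.
> 2. **Block.** *Plain:* idle for $B$ rounds and set $r=\hat u$. *Quadratic:* let $H=\sum_{t<B}\delta^t$, $w_t=\delta^t/H$ and $s_0=-1$. In round $t=0,\dots,B-1$ of the block, post $c+L(s_t+w_t)$ and set $s_{t+1}=s_t+2w_tb_t$. Set $r=s_B$.
> 3. **Move.** If $|\hat u|>0.3$, go to the parent, or stay if at the root. Otherwise go to the child $(c+L\bar r,L/\Lambda)$, where $\bar r$ is $r$ clipped to $[-1/2,1/2]$.
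>
> Output the current center. Then idle forever (for $T_{\rm know}$) or for $d$ rounds (for $T_{\rm use}$).

All prices lie in $[-1,1]$. The payoff of a quadratic block telescopes:
$$\sum_{t<B}\delta^tL(u-s_t-w_t)b_t=\frac{HL}{4}\big[(u+1)^2-(u-r)^2\big].\tag{1}$$
So the adversary wants $r$ to be near $u$, and within the block she does not care how it gets there. She therefore has a reason to correct her own trembles. The next lemma shows that she can. Write $\rho=\delta^B$.

**Lemma 3.** *Let $\delta\ge1/2$, $0<\epsilon\le1/16$, $\rho\le1/2$ and $|u|\le1/3$. Some strategy for the quadratic block achieves $|u-r|\le2\rho$ with probability at least $1-B\epsilon^{\tau/24}$.*

**Theorem 3.** *Assume (FI).*

*(a) For $\epsilon<1/2$ and every $\delta\in(0,1)$, we have $T_{\rm know}(n)\le C_\epsilon\,\tau\ln n$, where $C_\epsilon$ depends only on $\epsilon$.*

*(b) Let $\delta\ge1/2$, $0<\epsilon\le1/16$ and $\lambda=\tau\ln(1/\epsilon)$. With $\gamma=C_0\ln\lambda/\lambda$ for an absolute constant $C_0$,*
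$$T_{\rm know}(n)\le(1+\gamma)\log_{1/\delta}n+O(1),\qquad T_{\rm use}(n)\le(2+\gamma)\log_{1/\delta}n+O(1).$$
*The additive terms depend only on $\delta$, $\epsilon$ and $\bar\pi$.*

The quadratic block has two roles. It delays the consequences of the tests, and it collects almost $\log_2(1/\rho)$ bits while doing so. Backtracking repairs the stages that fail.

## 6 Predictions and Interventions

The following proposition shows that Theorem 1 depends on the defender's ignorance of the trembles.

**Proposition 1.** *Assume (FI).*

*(a) (Compare [14].) If $\epsilon=0$ and $\delta$ is rational, then $T_{\rm know}(n)\le\lceil\log_2n\rceil$.*

*(b) Let $\delta\ge3/4$. Suppose it is known that every intention is replaced by a uniform count with probability exactly $\epsilon\le1/16$. Then some learner succeeds with probability at least $2/3$ in $O(\log n)$ rounds, with an absolute implied constant.*

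*Prediction 1: Making mistakes rarer does not restore fast learning.* The limit of $\log_2(1/\delta)$ bits per round is the same for every positive $\epsilon$. In the setting of Proposition 1(b), exact knowledge of the law of mistakes removes the limit.

*Prediction 2: Committing not to act on the estimate saves about half the time.* This follows from Theorems 1–3 when $\lambda$ is large, under the assumptions of Theorem 3(b). Both predictions concern the limit of high precision.

## 7 Related Work

**Auditing and Strategic Learning:** The game and the use of delay come from Blocki et al. [3]. Haghtalab et al. [9] develop delay into a general method for Stackelberg games. Repeated pricing against a discounting buyer has the same utility function as our game. For that problem, Amin et al. [1] prove an $\Omega(\tau)$ regret bound, Mohri and Muñoz Medina [11] and Drutsa [5] give search algorithms, and Zuo [15] obtains optimal regret with menus. Our comparison of manipulation gains with the current interval length follows [5, 11]. These results concern lost revenue. We know of no earlier lower bound on rounds that multiplies $\tau$ by $\log n$ against a fully committed learner. By Proposition 1(a), none holds for all $\delta$ without trembles.

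**Elicitation:** Vanunts and Drutsa [14] study pricing trees in which every purchase sequence is optimal for some valuation, which is the idea behind Proposition 1(a). Identity (1) implements the quadratic scoring rule [4] through path-independent prices, as market makers do [8]. A one-round quadratic menu appears in [15]. Fadel and Segal [6] study the extra communication that incentives require when messages themselves carry no payoff.

**Techniques:** Backtracking in noisy search is due to Feige et al. [7]. Lemma 2 combines the standard monotonicity argument [13] with the performance difference identity [10]. Excluding near-ties by random perturbation is familiar from the isolation lemma [12] and from smoothed analysis [2].

## 8 Conclusion

For a sufficiently patient or accurate adversary, under the assumptions of Theorem 3(b), knowing her benefit takes about one delay of length $\log_{1/\delta}n$, and using it freely takes about two. The first delay is forced by arbitrarily small uncertainty about her mistakes.

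We have not determined the exact leading constant for fixed $\delta$ and $\epsilon$. Our sharp upper bound does not cover $\delta<1/2$. We also do not know whether the $\sqrt{\log n}$ term in Theorem 1 is necessary.

## References

[1] K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[3] J. Blocki, N. Christin, A. Datta, and A. Sinha. Auditing rational adversaries to provably manage risks. Technical Report CMU-CyLab-12-011, 2012.

[4] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[5] A. Drutsa. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. In *WWW*, 2017.

[6] R. Fadel and I. Segal. The communication cost of selfishness. *J. Economic Theory*, 2009.

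[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[8] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

[9] N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[11] M. Mohri and A. Muñoz Medina. Revenue optimization in posted-price auctions with strategic buyers. arXiv:1411.6305, 2014.

[12] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[14] A. Vanunts and A. Drutsa. Optimal pricing in repeated posted-price auctions. arXiv:1805.02574, 2018.

[15] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

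## A Proofs

### A.1 Lower Bounds

Put $A=U+1$. The adversary's choices depend on the defender's private information only through her own history. Hence the law of $h_{t+1}$ given $(h_t,x_t)$, and the law of $\hat I$ given $h_T$, depend on neither $I$ nor $z$. This covers private randomization and partial inspection. In particular,
$$f_I(h_t)=\prod_{s<t}\big(Az_s\mathbf 1\{x_s=a_I(h_s)\}+1-z_s\big),\tag{2}$$
and each factor lies in $[\epsilon/2,A]$.

Let $W_I(h_t)$ be the optimal utility at $h_t$. With "avg" denoting the uniform average over counts, the Bellman equations are
$$Q_I(h_t,x)=(I-\pi_t)x+\delta E[W_I(h_{t+1})\mid h_t,x],$$
$$W_I(h_t)=\operatorname{avg}Q_I(h_t,\cdot)+z_tG_I(h_t),$$
where $G_I(h_t)=\max Q_I(h_t,\cdot)-\operatorname{avg}Q_I(h_t,\cdot)$. Both $Q_I(h_t,\cdot)$ and $G_I(h_t)$ depend only on $z_{>t}$. Every strategy's utility is affine in $I$ with slope in $[0,U\tau]$, so
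$$0\le\frac{W_I(h)-W_J(h)}{I-J}\le U\tau.\tag{3}$$

**Reminder of Lemma 1.** *$E[\,|\Gamma|^{-1/2}\mid z_{>t+K}]\le2(6/\sqrt\epsilon)^K$.*

*Proof.* Unrolling the Bellman equations gives
$$Q_I(h_t,x)=(I-\pi_t)x+E^0\Big[\sum_{k=1}^K\delta^k\Big(\tfrac U2(I-\pi_{t+k})+z_{t+k}G_I(h_{t+k})\Big)+\delta^{K+1}W_I(h_{t+K+1})\Bigm|h_t,x\Big].$$
The terms $\frac U2(I-\pi_{t+k})$ cancel in the double difference that defines $\Gamma$. Therefore
$$\Gamma=(x-y)+R+\sum_{k=1}^Kz_{t+k}F_k,$$
where $F_k$ depends only on $z_{>t+k}$ and $R$ only on $z_{>t+K}$. By (3), $|R|\le\delta^{K+1}U\tau\le1/2$. Thus $|x-y+R|\ge1/2$.

Let $\zeta$ be uniform on $[1-\epsilon,1-\epsilon/2]$. For all real $a\ne0$ and $b$,
$$E|a+\zeta b|^{-1/2}\le(6/\sqrt\epsilon)\,|a|^{-1/2}.$$
Indeed, if $|b|\le|a|/2$ then $|a+\zeta b|\ge|a|/2$. Otherwise the expectation is at most
$$|b|^{-1/2}\,\frac2\epsilon\int_{-\epsilon/4}^{\epsilon/4}|s|^{-1/2}ds=\frac{4}{\sqrt{\epsilon|b|}}\le\frac{6}{\sqrt{\epsilon|a|}}.$$
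Apply this to $z_{t+1},z_{t+2},\dots,z_{t+K}$ in that order, each time conditioning on all later variables. The result is at most $(6/\sqrt\epsilon)^K|x-y+R|^{-1/2}$. □

**Reminder of Lemma 2.** *For $I>J$, $\;q_I-q_J\ge\sum_t\delta^tz_tE^0[\min\{f_I,f_J\}\,|\Gamma_{I,J}(h_t;a_I,a_J)|]$.*

*Proof.* Define
$$\Delta_I(h)=Q_I(h,a_I(h))-Q_I(h,a_J(h)),\qquad \Delta_J(h)=Q_J(h,a_J(h))-Q_J(h,a_I(h)).$$
Both are nonnegative, and their sum is $(I-J)|\Gamma_{I,J}(h;a_I,a_J)|$.

Write $W_I,W_J$ for the optimal utilities before play. By following $a_J$, type $I$ earns $W_J+(I-J)q_J$. Telescoping her Bellman equations along this play gives
$$W_I-W_J-(I-J)q_J=\sum_t\delta^tz_tE^0[f_J\Delta_I].$$
Adding the same identity with $I$ and $J$ exchanged yields
$$(I-J)(q_I-q_J)=\sum_t\delta^tz_tE^0[f_J\Delta_I+f_I\Delta_J].$$
Replace both densities by their minimum and divide by $I-J$. □

**Reminder of Theorem 1.** *Against some $\epsilon$-adversary, the success probability is at most $2^{1-\sqrt T}+e^{C\sqrt T}/(n\delta^T)$.*

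*Proof.* Set
$$j=\lceil\sqrt T\rceil,\quad \ell=Kj,\quad M=2^jA^\ell,\quad \theta=(4A)^{-j},\quad \kappa=\Big(\frac{\theta}{C_1M^2A^2}\Big)^2.$$
The numbers $M$, $1/\kappa$ and $(2A/\epsilon)^\ell$ are all $e^{O(\sqrt T)}$. If $n<M$ the claimed bound exceeds $1$ for large enough $C$, so assume $n\ge M$.

*Step 1: a group of similar types.* Take $n$ equally spaced benefits from $-1/4$ to $1/4$. Their spacing exceeds $1/(2n)$, so no estimate succeeds for two of them. Form $\lfloor n/M\rfloor$ disjoint groups of $M$ consecutive benefits.

By Lemma 2, $q_I$ is nondecreasing in $I$ for every $z$. Hence some group $\mathcal G$, with least element $J$, satisfies
$$E_z[q_I-q_J]\le2U\tau M/n\quad\text{for all }I\in\mathcal G.\tag{4}$$
This group does not depend on $z$.

*Step 2: cancellations are rare along play.* Call a history $h$ *flat* if $|\Gamma_{I,I'}(h;x,y)|<\kappa$ for some distinct $I,I'\in\mathcal G$ and distinct counts $x,y$. For fixed $h_t$, flatness depends only on $z_{>t}$. By Lemma 1, Markov's inequality and a union bound, its probability given $z_{>t+K}$ is at most $M^2A^2C_1\sqrt\kappa=\theta$.

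Fix $h_T$, and let $\mathcal F$ be the event that at least $\ell$ of its prefixes $h_0,\dots,h_{T-1}$ are flat. On $\mathcal F$, some $j$ flat prefixes have times that are congruent modulo $K$.

Consider any $j$ such times $t_1<\dots<t_j$. Flatness at $t_2,\dots,t_j$ is determined by $z_{>t_1+K}$. By induction, all $j$ prefixes are flat with probability at most $\theta^j$. There are at most $2^T$ sets of times, so $\Pr_z(\mathcal F)\le2^T\theta^j$ for each fixed $h_T$.

Since $f_I\le A^T$ and $P^0$ does not depend on $z$, Fubini's theorem gives
$$E_zP_I(\mathcal F)\le(2A)^T\theta^j\le2^{-T}.\tag{5}$$

*Step 3: other disagreements are rare.* For $I\in\mathcal G$, a *split* is a non-flat history at which $a_I\ne a_J$. Let $\mathcal E_{I,t}$ be the event that $h_t$ is the first split and has fewer than $\ell$ flat predecessors. These events are disjoint. Let $\mathcal E_I$ be their union over $t<T$.

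On $\mathcal E_{I,t}$, the products (2) for $I$ and $J$ differ in fewer than $\ell$ factors. Thus $\min\{f_I,f_J\}\ge(\epsilon/2A)^\ell f_I$ at $h_t$. Lemma 2 and $z_t\ge1/2$ give
$$q_I-q_J\ge\tfrac12\,\delta^T\kappa\,(\epsilon/2A)^\ell P_I(\mathcal E_I).$$
By (4), for a suitable $C$,
$$E_zP_I(\mathcal E_I)\le\frac{4U\tau M(2A/\epsilon)^\ell}{\kappa\,n\,\delta^T}\le\frac{e^{C\sqrt T}}{n\,\delta^T}.\tag{6}$$

*Step 4: the remaining plays reveal little.* Fix $z$. Let $\tilde P$ be the law of play in which the count is uniform at flat histories and is drawn as for type $J$ elsewhere. This law does not depend on $I$.

Outside $\mathcal F\cup\mathcal E_I$, the first $T$ rounds contain no split and fewer than $\ell$ flat histories. There, by (2), the density of $h_T$ under $P_I$ is at most $A^\ell$ times its density under $\tilde P$. The success events of different types are disjoint, so
$$\sum_{I\in\mathcal G}P_I\big(\text{success},\ \text{not }\mathcal F\cup\mathcal E_I\big)\le A^\ell\sum_{I\in\mathcal G}\tilde P\big(|\hat I-I|\le\tfrac1{4n}\big)\le A^\ell.$$
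Average over $I\in\mathcal G$ and over $z$, and add (5) and (6). The average success probability is at most $2^{-j}+2^{-T}+e^{C\sqrt T}/(n\delta^T)$. Some pair $(I,z)$ does no better than the average, which proves the first claim.

For the second claim, pad the learner so that $T\ge9$. Success probability $2/3$ then requires $T\ln(1/\delta)\ge\ln n-C\sqrt T-1$. Either $T\ge\log_{1/\delta}n$, or $\sqrt T=O(\sqrt{\log n})$ and the claim follows. □

**Reminder of Theorem 2.** *Under (FI), $T_{\rm use}(n)\ge\log_{1/\delta}((n-1)^2/2)$.*

*Proof.* Consider adversaries who never tremble, with the same $n$ benefits as above, and divide utilities by $U$. First let the procedure be followed by price $1$ forever, which is worth $0$ to every type.

Fix optimal strategies, with utilities $W_I$ and discounted totals $q_I\in[0,\tau]$. The losses of $I$ and $J$ from imitating each other are nonnegative and sum to $(I-J)(q_I-q_J)$. So $q_I$ is monotone, and some adjacent pair has $|q_I-q_J|\le\tau/(n-1)$. For this pair, $I$ loses at most $\xi=\tau/(2(n-1)^2)$ by imitating $J$.

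Now change the continuation: post price $-1$ forever if $\hat I$ succeeds for $J$, and price $1$ otherwise. To type $I$ this reward is worth $R=\delta^T\tau(1+I)\ge\frac34\delta^T\tau$.

Imitating the old strategy of $J$ for $T$ rounds earns her at least $W_I-\xi+2R/3$. Her optimal strategy earns at most $W_I+R/3$, because the procedure must still succeed for $I$ with probability $2/3$. Hence $R\le3\xi$, so $\delta^T\le2/(n-1)^2$. □

### A.2 Analysis of Algorithm 1

**Reminder of Lemma 3.** *If $|u|\le1/3$, some strategy achieves $|u-r|\le2\rho$ except with probability $B\epsilon^{\tau/24}$.*

*Proof.* Put $y_t=2b_t-1$, so that $r=\sum_{t<B}w_ty_t$. For $0\le t\le B$ define $e_t=(u-\sum_{s<t}w_sy_s)/w_t$. Then $|e_0|\le\tau/3$ and $e_{t+1}=(e_t-y_t)/\delta$. It suffices to obtain $|e_B|\le\tau$, since then $|u-r|\le\rho\tau/H\le2\rho$.

The adversary intends $U$ violations when $e_t\ge0$ and none otherwise. Let $\xi_t$ indicate that $y_t$ is not the intended sign. Given the past, $\xi_t=1$ with probability at most $\epsilon$.

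Suppose $\tau\le24$. If $\xi_t=0$ and $|e_t|\le\tau$, then $|e_{t+1}|\le\max\{\tau-1,1\}/\delta=\tau$, because $\tau\ge2$. So the failure probability is at most $B\epsilon\le B\epsilon^{\tau/24}$.

Suppose $\tau>24$, and that $|e|$ first exceeds $\tau/2$ at time $t'\le B$. Let $t<t'$ be the last time with $|e_t|\le\tau/3$. Since $|e_{t+1}|>8$, we have $|e_t|>1$. Thus $1\le|e_s|\le\tau/2$ for $t\le s<t'$, and for these $s$,
$$|e_{s+1}|-|e_s|=\frac{(1-\delta)|e_s|+2\xi_s-1}{\delta}\le\frac{2\xi_s-1/2}{\delta}.$$
Summing gives $\sum_{s=t}^{t'-1}(\xi_s-1/4)>\delta\tau/12\ge\tau/24$.

For each fixed starting time, $\epsilon^{-\sum_s(\xi_s-1/4)}$ is a nonnegative supermartingale starting at $1$. Indeed, each factor has conditional mean at most $2\epsilon^{1/4}\le1$. By the maximal inequality it reaches $\epsilon^{-\tau/24}$ with probability at most $\epsilon^{\tau/24}$. A union bound over the $B$ starting times finishes the proof. □

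The next lemma bounds the gain from manipulation. Let $\beta=1/2-\epsilon>0$. Put $N=201m$ in the plain variant and $N=\tau$ in the quadratic variant, so that $N$ bounds the discounted number of non-idle rounds in a stage. We will choose parameters satisfying
$$N\Lambda\rho\le\beta/5000,\qquad d=\big\lceil\log_{1/\delta}\big(\tau(\bar\pi+1)\Lambda^S\big)\big\rceil.\tag{7}$$

At the end of a stage, let $V$ be the adversary's optimal continuation utility, minus the most she could expect to earn in the remaining idle rounds. The subtracted amount does not depend on the history, since neither the idle schedule nor her tremble laws do.

**Lemma 4.** *Assume (7).*

*(i) If a stage ends at node $(c',L')$, then $|V|\le N(2|I-c'|+4L')$.*

*(ii) Given the past, the following holds in each stage with probability at least $1-201e^{-m\beta^2/2}$. If $|u|\le1/3$ then $|\hat u-u|\le0.02$, and if $|u|>1/3$ then $|\hat u|>0.3$.*

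*Proof.* (i) After $k$ further moves, the current interval lies inside that of the $k$th ancestor of $(c',L')$, or of the root if there is no such ancestor. Its prices are therefore within $2L'\Lambda^k$ of $c'$. Since $\Lambda\rho\le1/3$, the non-idle rounds of the remaining stages contribute at most
$$N\sum_{k\ge0}\rho^k\big(|I-c'|+2L'\Lambda^k\big)\le N(2|I-c'|+3L')$$
in absolute value, under any strategy. Whatever follows the last $d$ idle rounds contributes at most $\delta^d\tau(\bar\pi+1)\le\Lambda^{-S}\le L'$ in absolute value. No strategy earns more than the subtracted amount in idle rounds, and myopic play earns exactly that amount. This bounds $V$ on both sides.

(ii) Consider a test round with $|u-g|\ge0.01$, so that $1+|u|\le201|u-g|$. Call its bit *correct* if it equals $\mathbf 1\{u>g\}$. An intention that makes the bit correct with probability $p$ has immediate expected payoff $L|u-g|p$ plus a constant. Some intention has $p\ge1-\epsilon$.

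The price rule for the rest of the stage does not depend on this round's outcome, and at least $B$ rounds of the stage remain. Every possible next node has $L'\le L\Lambda$ and $|c'-c|\le L\Lambda$. By (i), $|V|\le6NL\Lambda(1+|u|)$.

The optimal continuation utilities after any two outcomes thus differ by at most $12NL\Lambda\rho(1+|u|)$. Every optimal intention therefore satisfies
$$p\ge1-\epsilon-2412\,N\Lambda\rho\ge\tfrac12+\tfrac\beta2.$$
By the Azuma–Hoeffding inequality, more than half of the $m$ bits at $g$ are correct, except with probability $e^{-m\beta^2/2}$. If this holds at every grid point with $|u-g|\ge0.01$, both conclusions follow from the definition of $\hat u$. □

Call a node *sound* if $|u|\le1/4$ there. The root is sound. Call a stage *good* if it moves to a sound child, or if it moves from an unsound node to its parent.

**Lemma 5.** *Suppose each stage is good with probability at least $1-\eta$ given the past, where $0<\eta\le1/10$. Then Algorithm 1 succeeds with probability at least $2/3$ when*
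$$S=\Big\lceil\max\Big\{\frac{\log_\Lambda(8n)}{1-4\eta},\ \eta^{-2}\Big\}\Big\rceil.$$

*Proof.* On the path from the root to the current node, excluding the root, let $\Phi$ be the number of sound nodes minus the number of unsound ones. A good stage increases $\Phi$ by $1$, and any other stage decreases it by at most $1$.

By the Azuma–Hoeffding inequality, at most $2\eta S$ stages fail to be good, except with probability $e^{-2\eta^2S}<1/3$. In that case $\Phi\ge(1-4\eta)S$ at the end. The final path then contains a sound node of depth at least $\log_\Lambda(8n)$. Its interval has length at most $1/(4n)$ and contains both $I$ and the output. □

**Reminder of Theorem 3.** *(a) $T_{\rm know}\le C_\epsilon\tau\ln n$. (b) Up to additive constants, $T_{\rm know}\le(1+\gamma)\log_{1/\delta}n$ and $T_{\rm use}\le(2+\gamma)\log_{1/\delta}n$.*

*Proof.* (a) Use the plain variant with $\Lambda=10$, $m=\lceil16/\beta^2\rceil$, and the least $B$ satisfying (7). The event of Lemma 4(ii) fails with probability at most $201e^{-8}<1/10$.

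On that event, the algorithm descends from every sound node. It descends only when $|u|\le1/3$, and then the child has relative position at most $10\cdot0.02<1/4$ in absolute value. So the stage is good.

Lemma 5 gives $S=O(\ln n)$. Each stage has $201m+B=O(\beta^{-2}+\tau\ln(1/\beta))$ rounds, which proves (a). Also $d=O(\tau\ln n)$ plus a term independent of $n$.

(b) We have $\lambda>5$ and $\tau\ln(1/\delta)\le2$. If $\lambda$ is below any fixed absolute constant, the plain variant with $\epsilon=1/16$ proves both bounds for large enough $C_0$. So assume $\lambda$ is large, and use the quadratic variant with
$$B=\Big\lfloor\frac{\lambda}{100\ln(1/\delta)}\Big\rfloor,\qquad \Lambda=\frac1{\rho\lambda^2},\qquad m=\lceil20\ln\lambda\rceil.$$
Then $e^{-\lambda/100}\le\rho\le2e^{-\lambda/100}$, $\Lambda\ge2$, $H\ge\tau/2$, and $\Omega(\lambda)\le B\le\lambda^2$. Also $N\Lambda\rho=\tau/\lambda^2\le1/\lambda$, so (7) holds. Since $\beta\ge7/16$, the event of Lemma 4(ii) fails with probability $O(1/\lambda)$.

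Condition on a history of positive probability at the start of a block, with $|u|\le1/3$ and $|\hat u|\le0.3$. Let $\sigma^2=E(u-r)^2$ under the adversary's optimal strategy. Let $\sigma_0^2$ be the same quantity under the strategy of Lemma 3. For large $\lambda$,
$$\sigma_0^2\le4\rho^2+2\lambda^2e^{-\lambda/24}\le5\rho^2.$$

Whatever she does in the block, the next node is a child. Lemma 4(i) therefore gives $|V|\le\tau L(2|u-r|+4/\Lambda)$. Her optimal strategy is at least as good as using Lemma 3 in this block and continuing optimally. By (1) and the Cauchy–Schwarz inequality,
$$\frac{HL}4(\sigma^2-\sigma_0^2)\le\rho\tau L\,(2\sigma+2\sigma_0+8/\Lambda).$$
Hence $\sigma^2\le\sigma_0^2+16\rho(\sigma+\sigma_0+4/\Lambda)$. Using $16\rho\sigma\le\sigma^2/2+128\rho^2$ and $\rho\le1/\Lambda$, we get $\sigma^2=O(\rho/\Lambda)$.

The child is sound unless $|u-r|>1/(4\Lambda)$. By Markov's inequality, that event has probability at most
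$$16\Lambda^2\sigma^2=O(\rho\Lambda)=O(\lambda^{-2}).$$
Together with Lemma 4(ii), this shows that Lemma 5 applies with $\eta=\Theta(1/\lambda)$.

Finally, $\ln\Lambda=B\ln(1/\delta)-2\ln\lambda$ and $B\ln(1/\delta)=\Theta(\lambda)$. Up to terms independent of $n$,
$$S(B+201m)\le\frac{(B+201m)\ln n}{(1-4\eta)\ln\Lambda}=\Big(1+O\Big(\frac{\ln\lambda}\lambda\Big)\Big)\log_{1/\delta}n,$$
$$d\le\frac{\log_{1/\delta}n}{1-4\eta}=\big(1+O(1/\lambda)\big)\log_{1/\delta}n.$$
The first quantity bounds $T_{\rm know}$, and the sum of the two bounds $T_{\rm use}$. □

### A.3 Absent or Known Trembles

**Reminder of Proposition 1.** *(a) Without trembles, $\lceil\log_2n\rceil$ rounds suffice for rational $\delta$. (b) With known uniform trembles of rate $\epsilon\le1/16$ and $\delta\ge3/4$, $O(\log n)$ rounds suffice.*

*Proof.* Both learners use the bits $b_t$ of Section 5 and idle forever afterwards.

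(a) Let $T=\lceil\log_2n\rceil$. By the rational root theorem, the $2^T$ sums $\sum_{t<T}\delta^tb_t$ are distinct. List them as $0=v_0<\dots<v_{2^T-1}$. Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$ and slope $c_k=-1/4+k/2^{T+1}$ on $[v_{k-1},v_k]$.

In round $t$, with running sum $v=\sum_{s<t}\delta^sb_s$, post the price $(\varphi(v+\delta^t)-\varphi(v))/\delta^t$. This is an average of slopes, so it lies in $[-1/4,1/4]$.

A bit string with final sum $v_k$ earns $Iv_k-\varphi(v_k)$. The adversary can force any string, so her final sum almost surely maximizes this expression. That implies $c_k\le I\le c_{k+1}$. The midpoint of this interval is within $2^{-T}/4\le1/(4n)$ of $I$.

(b) Consider a round whose outcome the defender ignores. At price $1/4$ it is worth $(I-1/4)\epsilon/2$ to the adversary. At a price $\pi\in[-1,-1/4]$ it is worth $(I-\pi)(1-\epsilon/2)$. The difference is $(1-\epsilon)(I+k)$, where
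$$k=\frac{-\pi(1-\epsilon/2)+\epsilon/8}{1-\epsilon}$$
takes every value in $[1/3,1]$ as $\pi$ varies. By randomizing between the two prices, the defender can therefore grant a *bonus* worth $\omega(I+k)$, for any $\omega\in[0,15/16]$ and $k\in[1/3,1]$.

Divide time into triples of rounds. In the first round of a triple, post $-1/2$ and record the bit. If it is $1$, grant no bonus in the other two rounds. If it is $0$, grant a bonus in each, with $k=1/2$ and $\omega=1/(\delta+\delta^2)\le16/21$. Both bits are then worth the same to every type. The recorded bits thus give the adversary free use of a binary symmetric channel with crossover probability $\epsilon/2\le1/32$.

Take a grid of spacing $1/(10n)$ on $[-1/4,1/4]$. Encode its points by words of length $O(\log n)$ and relative distance at least $1/4$, which exist by the Gilbert–Varshamov bound. By Hoeffding's inequality, a large enough constant in the length makes nearest-word decoding fail with probability at most $1/(100n^2)$.

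Use one triple for each code bit, and decode the recorded bits to a grid point $r$. In one last round, grant the bonus with $\omega=(1+r)/2$ and $k=(1-r)/2$. It is worth
$$\tfrac14\big[(I+1)^2-(I-r)^2\big].$$
Every optimal strategy therefore minimizes $E(I-r)^2$. Sending the word of the nearest grid point achieves at most $1/(200n^2)$. By Markov's inequality, the estimate $\hat I=r$ fails with probability at most $16/200<1/3$. □
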